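# Hardness of Optimal Attacks on Distributed Detection over Blockchain-aided Internet of Things with Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the attack that minimizes the Kullback-Leibler divergence (KLD) in Jiang and Zhang's model of detection over a blockchain-aided Internet of Things. When the data alphabet is part of the input, we prove that computing the minimum KLD to exponentially small additive error is NP-hard for every fixed number of devices and every fixed number $L\ge2$ of blocks. The case $L=1$ is convex. We also show that a double-spending attack can turn a convex instance into a hard one.

With at least three falsifiable blocks, and assuming the Almost-Exponential Time Hypothesis, no polynomial-time algorithm approximates the *loss* of KLD caused by the attack within a factor $2^{(\log_2K)^{1-\xi}}$. Here $K$ is the alphabet size and $\xi\in(0,1)$ is any constant.

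Our hard instances contain exponentially small probabilities. In contrast, we give a quasi-polynomial-time algorithm for the case where the accuracy and all honest probabilities are at least inverse polynomial and the network has polynomial size.

## I. Introduction

A blockchain-aided Internet of Things (BIoT) records the reports of its devices in a shared ledger. Signatures prevent impersonation, and proof of work makes old records expensive to change. Neither protection is absolute. A hacked device signs whatever its attacker chooses, and a successful double-spending attack (DSA) replaces reports that the device made before it was hacked.

Jiang and Zhang [1] modeled binary detection under both threats. They measured the worst-case performance by the minimum of the Kullback-Leibler divergence (KLD) over the distributions of the falsified data. They observed that this minimization is nonconvex, regarded it as intractable for that reason, and obtained a performance guarantee from a convex relaxation.

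Nonconvexity does not by itself imply hardness, and this problem has very little visible structure. The devices are identical, the data are i.i.d., and the input consists of two probability vectors and a few scalars. One might therefore hope that a better relaxation would give the exact worst case efficiently. This paper shows that, unless P = NP, no method can do so in general.

### A. Summary of Results and Main Contributions

In the hardness results, the numbers of devices and blocks are fixed, and the alphabet size $K$ is part of the input.

1. Computing the minimum KLD to an accuracy given in binary is NP-hard whenever there are at least two blocks (Theorem 1). It is also NP-hard for every fixed rational hacking probability below $1/2$, already with two devices and two blocks, in a setting that is convex without the DSA.
2. With at least three falsifiable blocks, the loss of KLD cannot be approximated within $2^{(\log_2K)^{1-\xi}}$ in polynomial time, assuming the Almost-Exponential Time Hypothesis (Theorem 2).
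3. An optimal attack and a guarantee, both accurate to an additive $\varepsilon$, can be found in time $2^{O(\log^3(1/\tau))}$ times a polynomial in the input length (Theorem 3). Here $\tau\le1/2$ is a lower bound on $\varepsilon$, on the honest probabilities, and on the reciprocal of the number of stored reports.
4. On explicit instances with one device and a fixed number $L\ge2$ of blocks, every relaxation to a convex set of joint distributions overstates the loss by a factor $\Omega(K^{1-1/L})$ (Proposition 1). This includes the relaxation of [1] and needs no complexity assumption.

The lower bounds rest on one construction. We attach an integer to each symbol and choose the honest probabilities so that a string of symbols is useful to the attacker only if its integers sum to zero. If the sum is positive, the string is too rare to matter. If it is negative, the attacker cannot appreciably change the string's probability. In this way two probability vectors encode a hypergraph.

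### B. Related Work

With one observation per device, the problem is convex, and Marano, Matta and Tong [2] solved it by water-filling. Their solution is closely related to Huber's least favorable distributions [3]. They also studied multiple observations. In [1], the falsified observations must be i.i.d., and this product constraint is the source of our hardness results. The relaxation approach was later applied to estimation [4]. To our knowledge, no complexity lower bound was known for the problem of [1].

Tsitsiklis and Athans [5] proved that designing optimal local decision rules is NP-hard. That is the defender's problem, and its choices are discrete. Bruno and Vaccaro [6] proved that Wyner's common information is NP-hard to compute, by a reduction from a biclique problem. Their input is an arbitrary joint probability table, whereas the honest distributions here are products.

We use several existing ideas. The hardness of allocating a budget among S-shaped utilities is known [7], and Appendix B is an argument of that kind for the utility that arises here. Theorem 2 uses Dinur's PCP theorem [8] and Manurangsi's graphs with few bicliques [9]. Theorem 3 uses Lindeberg's replacement method and a moment-matching cover in the spirit of Daskalakis and Papadimitriou [10].

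Section II describes the models, Section III states the main results, and Section IV gives the explicit example. Section V concludes, and the main proofs are in the appendices.

## II. Blockchain-aided IoT Network and Adversary Models

### A. Detection Network Model

We use the model of [1]. Each of $N$ devices contributes one symbol to each of $L$ blocks. The alphabet $\mathcal K$ has $K$ elements. Honest symbols are i.i.d. with probability mass function (PMF) $p$ under $\mathcal H_1$ and $q$ under $\mathcal H_0$. All entries of $p$ and $q$ are positive.

For a vector $y$ indexed by symbols and a string $\mathbf x$, we write $y(\mathbf x)\triangleq\prod_i y_{x_i}$. Divergences are in nats.

### B. Adversary Model

Each device is hacked independently with probability $\alpha\in(0,1]$, at a time when $L_0<L$ blocks have been mined. The attacker then tries to rewrite blocks $L_A,\dots,L_0$, where $1\le L_A\le L_0$. This DSA succeeds with probability $P_s$, independently of everything else. If $L_0=0$, we set $L_A=0$ and there is no DSA. Thus there are

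$$L_I\triangleq\max\{L_A,1\}-1,\qquad L_R\triangleq L_0-L_I,\qquad L_F\triangleq L-L_0$$

immutable, rewritable and fresh blocks, respectively.

Falsified symbols are i.i.d. with PMF $v$ under $\mathcal H_1$ and $u$ under $\mathcal H_0$. In [1], the vectors $p,q,v,u$ are called $\mathbf p^H,\mathbf q^H,\mathbf p^B,\mathbf q^B$. Let $M_r(p,v)\triangleq(1-\alpha)p^{\otimes r}+\alpha v^{\otimes r}$. Under $\mathcal H_1$, the stored data have the distribution

$$P=P_s\big[p^{\otimes L_I}\otimes M_{L_R+L_F}(p,v)\big]^{\otimes N}+(1-P_s)\big[p^{\otimes L_0}\otimes M_{L_F}(p,v)\big]^{\otimes N}.\tag{1}$$

The distribution $Q$ under $\mathcal H_0$ is obtained by replacing $(p,v)$ with $(q,u)$. The problem of [1] is to find

$$D^*\triangleq\min_{v,u}D_0(v,u),\qquad D_0(v,u)\triangleq D(Q\|P).\tag{2}$$

A *guarantee* is a number $G\le D^*$. Inputs are rational numbers written in binary unless stated otherwise.

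## III. Complexity of the Optimal Attacking Strategy and Limits on Guarantees

We prove hardness in two settings. In both, $N,L,L_0,L_A$ are fixed. Each setting has an *order* $d\ge2$ and a *loss* $\Delta\ge0$.

**Setting A.** Here $L\ge2$ and $P_s=1$, and the input is $(p,q,\alpha)$. Define

$$d\triangleq L_R+L_F,\qquad \Delta\triangleq NL\,D(q\|p)-D^*.$$

So $d$ is the number of falsifiable blocks, and $\Delta$ is the KLD destroyed by the attack. Every admissible choice of $L_0$ and $L_A$ gives $d\ge2$. When $L_0=0$, the value of $P_s$ is irrelevant.

**Setting B.** Here $\alpha\in(0,1/2)$ is a fixed rational, $L_0=L-1$, and $NL_R\ge2$. The input is $(p,q,P_s)$. Define

$$d\triangleq NL_R,\qquad \Delta\triangleq\max\{0,\;D^*|_{P_s=0}-D^*\}.$$

So $\Delta$ is the additional loss due to the DSA. At $P_s=0$, both $P$ and $Q$ are products over devices, and (2) reduces to the convex one-observation problem of [2].

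We show that both settings can simulate the following problem.

**Definition 1.** A *zero-sum allocation instance of order $d$* consists of disjoint nonempty finite sets $X_1,\dots,X_d$ with union $X$. Each $x\in X$ has positive rational weights $a_x,b_x$ and an integer label $\ell_x$ written in unary. Let $Z$ be the set of tuples in $X_1\times\dots\times X_d$ whose labels sum to zero. For $w\in[0,\infty)^X$, define

$$\Phi(w)\triangleq\sum_{\mathbf x\in Z}a(\mathbf x)\ln\Big(1+\frac{w(\mathbf x)}{b(\mathbf x)}\Big).\tag{3}$$

We call $w$ *feasible* if it has mass one on each $X_i$. The maximum of $\Phi$ over feasible $w$ is denoted by $\Phi^*$.

**Lemma 1.** *Fix Setting A or B. Given a zero-sum allocation instance of order $d$ and a rational $\eta\in(0,1]$, one can construct in polynomial time an instance of that setting with $K\le|X|+2$, and a rational $\kappa>0$, such that*

$$|\Delta/\kappa-\Phi^*|\le\eta .$$

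*In Setting B, the instance also satisfies $D^*|_{P_s=0}=NL_0D(q\|p)$.*

*Proof:* See Appendix A. ∎

**Theorem 1.** *Fix Setting A or B. Given an instance and a rational $\varepsilon>0$ in binary, it is NP-hard to compute $D^*$ within $\varepsilon$. It is also NP-hard to find $(v,u)$ with $D_0(v,u)\le D^*+\varepsilon$.*

*Proof:* See Appendix B. ∎

For $L=1$, problem (2) is the convex problem of [2]. Hence, for every $N$, hardness begins at the second block. The case $N=L=2$ of Setting B shows that the chance of rewriting a single block is enough to cause it.

We next consider guarantees that are allowed to be loose. A guarantee amounts to an upper bound on $\Delta$, so we ask by what factor an efficiently computable bound must exceed $\Delta$.

The Almost-Exponential Time Hypothesis (Almost-ETH) [9, Hypothesis 3] states that there is no $\gamma>0$ for which 3SAT on $n$ variables can be solved in time $O(2^{n^{1-\gamma}})$. It implies the same statement for the number of clauses [9, Lemma 4]. We do not use the stronger Exponential Time Hypothesis, which [9] reports to have been refuted.

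**Theorem 2.** *Fix Setting A or B with $d\ge3$, and fix $\xi\in(0,1)$. Suppose that a polynomial-time algorithm always outputs a number $\hat\Delta$ with*

$$\Delta\le\hat\Delta\le2^{(\log_2K)^{1-\xi}}\Delta .$$

*Then 3SAT with $m$ clauses can be solved in time $O(2^{m^{1-\xi/10}})$, and Almost-ETH is false.*

*Proof:* See Appendix C. ∎

The factor in Theorem 2 applies to the loss $\Delta$. We do not claim it for $D^*$, which is much larger than $\Delta$ in our instances.

We now turn to what can be computed. The key fact is that an attack matters only through the two-parameter function

$$J_{v,u}(\lambda,\mu)\triangleq D\big((1-\lambda)q+\lambda u\,\big\|\,(1-\mu)p+\mu v\big),\qquad\lambda,\mu\in[0,1].$$

**Lemma 2.** *Let $v,u,v',u'$ be positive PMFs with $|J_{v,u}-J_{v',u'}|\le\delta$ on $[0,1]^2$. Then, for all values of the model parameters,*

$$|D_0(v,u)-D_0(v',u')|\le NL\delta .$$

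*Proof:* Allow each of the $NL$ positions to have its own pair of malicious PMFs, and change $(v,u)$ to $(v',u')$ at one position at a time. Such a change does not affect the joint law of the DSA outcome, the device states and the other $NL-1$ symbols.

Given the other symbols, let $\lambda$ and $\mu$ be the posterior probabilities, under $\mathcal H_0$ and $\mathcal H_1$, that the chosen position is falsified. These are also unaffected. The conditional KLD of the chosen symbol therefore changes from $J_{v,u}(\lambda,\mu)$ to $J_{v',u'}(\lambda,\mu)$. By the chain rule, each step changes the total KLD by at most $\delta$. ∎

**Theorem 3.** *Consider any instance of (2), with all parameters part of the input. For $\varepsilon>0$, let*

$$\tau\triangleq\min\Big\{\tfrac12,\ \varepsilon,\ \tfrac1{NL},\ \min_kp_k,\ \min_kq_k\Big\}.$$

*A deterministic algorithm outputs an attack $(v,u)$ and a number $G$ such that*

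$$G\le D^*\le D_0(v,u)\le G+\varepsilon .$$

*Its running time is $2^{O(\log^3(1/\tau))}$ times a polynomial in the input length.*

*Proof:* See Appendix D. ∎

If $1/\tau$ is polynomial in the input length, this time is quasi-polynomial. So Theorem 1 cannot be extended to such instances unless all of NP has quasi-polynomial-time algorithms. For comparison, the relaxation of [1] has at least $K^{NL}$ variables.

## IV. An Explicit Example

Call a guarantee *convex* if it is the infimum of $D(Q\|P)$ over a convex set that contains every pair $(P,Q)$ attainable in (1). The guarantee of [1] is convex, because its joint distributions are affine functions of variables that range over a polytope.

**Proposition 1.** *Let $N=1$, $L_0=0$, $L\ge2$ and $n\ge2$. There is an instance of Setting A with $K=Ln+1$ and $\Delta>0$ on which every convex guarantee $G$ satisfies*

$$L\,D(q\|p)-G\ \ge\ \frac{n^{1-1/L}}{2L}\,\Delta .$$

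*Proof:* Here $d=L$. Let $X_i=\{x_{i,0},\dots,x_{i,n-1}\}$. Give $x_{i,j}$ the label $jn^{i-1}$ for $i<d$, and give $x_{d,j}$ the label $-j\sum_{i<d}n^{i-1}$. Then $Z$ consists of the $n$ tuples $(x_{1,j},\dots,x_{d,j})$. Set all weights to one, except that $b_x=1/n$ on $X_1$. By $\ln(1+y)\le dy^{1/d}$ and the AM-GM inequality, $0<\Phi^*\le dn^{1/d}$.

Apply the construction of Appendix A, with its parameters $t$, $\omega$ and $\kappa$. As $t\to0$, we have $\Delta/\kappa\to\Phi^*$ and $\omega/\kappa\to0$.

Let $u=q$, and let $v^{(j)}$ be uniform on $\{x_{1,j},\dots,x_{d,j}\}$. The convex set contains the average of the $n$ resulting pairs, which is

$$Q=q^{\otimes d},\qquad \bar P=\frac1{1+\omega}\Big[p^{\otimes d}+\frac\omega n\sum_j(v^{(j)})^{\otimes d}\Big].$$

The ratio $(1+\omega)\bar P/p^{\otimes d}$ is at least one everywhere. By (4), it equals two on the permutations of tuples in $Z$, and these have total $Q$-probability $n\kappa$. Hence

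$$L\,D(q\|p)-G\ge n\kappa\ln2-\omega .$$

Since $\ln2>1/2$, the claim holds for small $t$. ∎

## V. Conclusion

For unrestricted alphabets and accuracy given in binary, the attack problem of [1] is NP-hard from two blocks on. With three falsifiable blocks, its loss is hard to approximate within almost polynomial factors under Almost-ETH. When $1/\tau$ is polynomial, a guarantee within $\varepsilon$ of the best possible can be computed in quasi-polynomial time. We leave open whether polynomial time suffices in that regime, and whether $D^*$ itself can be approximated efficiently within a constant factor.

## Appendix A: Proof of Lemma 1

We first note that $\Phi(w)\le\Phi^*$ whenever $w$ has total mass at most $d$. Indeed, the masses of the $d$ classes then have product at most one. If that product is zero, then $\Phi(w)=0$. Otherwise, normalizing each class does not decrease any term of (3).

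### 1) The construction

For $x\in X_i$, define

$$e_x\triangleq\Big(1+d\max_y|\ell_y|\Big)\Big(d(d+1)^i-\sum_{j=1}^d(d+1)^j\Big)+\ell_x .$$

Suppose that a string in $X^d$ has $n_i$ symbols from $X_i$. Its exponents $e_x$ sum to zero exactly when its labels sum to zero and $\sum_in_i(d+1)^i=\sum_i(d+1)^i$. Since $n_i\le d$, the last equation forces $n_i=1$ for all $i$. So the strings with exponent sum zero are exactly the $d!$ permutations of each tuple in $Z$.

Let $A\triangleq4+\max_x|e_x|$ and $B\triangleq dA+1$. Let $t=2^{-T}$, where the integer $T$ is chosen at the end. Set $\sigma=1$ in Setting A and $\sigma=t$ in Setting B. Define

$$\omega\triangleq t^{dB},\qquad q_x\triangleq a_xt^{A+e_x},\qquad p_x\triangleq\frac\sigma d\,b_xt^{B+2e_x}\qquad(x\in X).\tag{4}$$

In this appendix, the factors hidden by $O(\cdot)$ do not depend on $t$ or on the attack. They are bounded by fixed polynomials in $|X|$, $A$ and the largest of the numbers $a_x^{\pm1},b_x^{\pm1}$. They are therefore at most exponential in a polynomial of the input length. We take $1/t$ larger than a bound of the same kind. Then $p_x<q_x=O(t^4)$ for all $x\in X$.

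We complete the alphabet with one or two *common* symbols.

- In Setting A, a single common symbol takes the remaining mass of $p$ and of $q$. We set $\alpha=\omega/(1+\omega)$.
- In Setting B, the common symbols are $\oplus$ and $\ominus$. We set $P_s=\omega/(1+\omega)$ and $p_\oplus=t$, and choose $q_\oplus$ so that

$$\sum_{k\ne\ominus}(q_k-p_k)=\frac{(1-t)\alpha}{1-\alpha}.\tag{5}$$

In Setting B, the symbol $\ominus$ takes the remaining masses. They are positive because $\alpha<1/2$.

Every common symbol has $q_k/p_k=O(1/t)$. The largest ratio $R\triangleq\max_{k\in\mathcal K}q_k/p_k$ satisfies $1\le R=O(t^{3-B})$. Since $d\ge2$, it follows that

$$\omega R^{d-1}=O(t^{B+3}),\qquad\omega R^d=O(t^6).\tag{6}$$

### 2) Two estimates

For $\gamma\in[0,1]$ and a PMF $v$, define

$$\Psi(\gamma,v)\triangleq\sum_{\mathbf x\in\mathcal K^d}q(\mathbf x)\ln\Big(1+\gamma\omega\frac{v(\mathbf x)}{p(\mathbf x)}\Big).$$

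**Claim 1.** *If $w\triangleq(d/\sigma)v|_X$ has mass at most $2d$, then*

$$\Psi(\gamma,v)=d!\,t^{dA}\big[\Phi(\gamma^{1/d}w)+O(\sqrt t)\big].$$

*Proof:* By $\ln(1+y)\le y$ and (6), the strings that contain a common symbol contribute at most $O(\omega R^{d-1}/t)=O(t^{dA+1})$ in total.

A string in $X^d$ with exponent sum $s$ contributes exactly

$$t^{dA}a(\mathbf x)\cdot t^s\ln(1+t^{-2s}y),\qquad y\triangleq\gamma\frac{w(\mathbf x)}{b(\mathbf x)}=O(1).$$

If $s\le-1$, then $t^s\ln(1+t^{-2s}y)\le t^{-s}y\le ty$. If $s\ge1$, the inequality $\ln(1+z)\le4z^{1/4}$ bounds the same expression by $4\sqrt t\,y^{1/4}$. The strings with $s=0$ give the main term. ∎

**Claim 2.** *If $Q=(1-\gamma)Q'+\gamma Q''$ and all entries of $P$ are at least $\rho>0$, then*

$$|D(Q\|P)-D(Q'\|P)|\le\gamma\ln(1/\rho)+H_b(\gamma),$$

*where $H_b$ is the binary entropy.*

*Proof:* The difference $(1-\gamma)D(Q'\|P)+\gamma D(Q''\|P)-D(Q\|P)$ is the mutual information between a sample of $Q$ and its mixture label. It therefore lies in $[0,H_b(\gamma)]$. Both $D(Q'\|P)$ and $D(Q''\|P)$ lie in $[0,\ln(1/\rho)]$. ∎

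We will apply Claim 2 with $\gamma=\omega/(1+\omega)$. The event that all devices are honest gives $\ln(1/\rho)=O(\ln(1/t))$ for every attack. The resulting error is $O(\omega\ln(1/t))=O(t^B)$.

### 3) Setting A

By (1),

$$D_0(v,u)=NL_ID(q\|p)+N\,D\big(M_d(q,u)\|M_d(p,v)\big).$$

Claim 2 lets us replace $M_d(q,u)$ by $q^{\otimes d}$, and

$$D\big(q^{\otimes d}\|M_d(p,v)\big)=d\,D(q\|p)+\ln(1+\omega)-\Psi(1,v).$$

Let $\kappa\triangleq N\,d!\,t^{dA}$. By Claim 1, uniformly over all attacks,

$$NL\,D(q\|p)-D_0(v,u)=\kappa\big[\Phi(d\,v|_X)+O(\sqrt t)\big].$$

The vector $d\,v|_X$ ranges over all nonnegative vectors of mass at most $d$. Hence $\Delta=\kappa[\Phi^*+O(\sqrt t)]$.

### 4) Setting B

The immutable blocks contribute exactly $NL_ID(q\|p)$, so we set them aside. Let $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)\in\mathcal K^d$ be the rewritable symbols, grouped by device. Let $\mathbf z\in\mathcal K^N$ be the last block. Define

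$$\bar p\triangleq(1-\alpha)p+\alpha v,\qquad\bar q\triangleq(1-\alpha)q+\alpha u,\qquad\pi_k\triangleq\alpha v_k/\bar p_k .$$

Then (1) becomes

$$P(\mathbf x,\mathbf z)=\frac{p(\mathbf x)\bar p(\mathbf z)}{1+\omega}\bigg[1+\omega\prod_{j=1}^N\Big(1-\pi_{z_j}+\pi_{z_j}\frac{v(\mathbf x_j)}{p(\mathbf x_j)}\Big)\bigg].$$

By Claim 2, we may replace $Q$ by $q^{\otimes d}\otimes\bar q^{\otimes N}$. Expand the product over $j$ into $2^N$ nonnegative terms. One term is $\pi(\mathbf z)v(\mathbf x)/p(\mathbf x)$. Each of the others has expectation at most $R^{d-1}$, because $\sum_kq_kv_k/p_k\le R$. Using (6) and $0\le\ln(1+y+y')-\ln(1+y)\le y'$, we obtain

$$NL_0D(q\|p)-D_0(v,u)=\mathbb E_{\mathbf z\sim\bar q^{\otimes N}}\Psi(\pi(\mathbf z),v)-N\,D(\bar q\|\bar p)+O(t^B).\tag{7}$$

Let $\kappa\triangleq\alpha^Nd!\,t^{dA}$. We show that the maximum of (7) is $\kappa[\Phi^*+O(\sqrt t)]$.

*Lower bound.* Let $w$ be a feasible maximizer of $\Phi$, and put $w_\oplus=0$. Set $v_\ominus=0$ and $u_\ominus=1-t$. For $k\ne\ominus$, set

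$$u_k=\frac{tw_k}d,\qquad v_k=u_k+\frac{1-\alpha}\alpha(q_k-p_k).$$

By (5), these are PMFs, and they satisfy $\bar p=\bar q$. In particular, $D^*|_{P_s=0}=NL_0D(q\|p)$.

For this attack, $\bar q_\oplus=\alpha+O(t)$, $\pi_\oplus=1-O(t)$, and $(d/t)v|_X=w+O(t^3)$. The function $\Phi$ is $O(1)$-Lipschitz on vectors of mass at most $2d$. Keeping only $\mathbf z=(\oplus,\dots,\oplus)$ and applying Claim 1 shows that (7) is at least $\kappa[\Phi^*-O(\sqrt t)]$.

*Upper bound.* Every attack satisfies $\Psi(\gamma,v)\le\omega R^d$. So if $N\,D(\bar q\|\bar p)>\omega R^d$, then (7) is at most $O(t^B)$, which suffices.

Otherwise, (6) and Pinsker's inequality give $\|\bar p-\bar q\|_1=O(t^3)$. Together with (5), this yields

$$\alpha v_\oplus\ge(1-\alpha)(q_\oplus-p_\oplus)-O(t^3)=\alpha(1-t)-O(t^3).$$

Thus $v$ has mass at most $t+O(t^3)$ outside $\oplus$. It follows that $\pi_\ominus=O(t)$, and that $w\triangleq(d/t)v|_X$ has mass at most $d+O(t^2)$. Hence $\Phi(w)\le\Phi^*+O(t^2)$.

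If $\mathbf z$ contains $\ominus$, then $\pi(\mathbf z)=O(t)$, and so $\Phi(\pi(\mathbf z)^{1/d}w)=O(t)$. Moreover,

$$\bar q_\ominus\ge\bar p_\ominus-O(t^3)\ge1-\alpha-O(t).$$

So $\mathbf z$ avoids $\ominus$ with probability at most $\alpha^N+O(t)$, and in that case $\Phi(\pi(\mathbf z)^{1/d}w)\le\Phi(w)$. By Claim 1, (7) is at most $\kappa[\Phi^*+O(\sqrt t)]$.

### 5) Size of the instance

In both settings, $|\Delta/\kappa-\Phi^*|=O(\sqrt t)$. This is at most $\eta$ for some $T$ that is polynomial in the input length. The labels are unary, so the exponents in (4) are polynomially bounded. Every number in the construction therefore has polynomially many bits. ∎

## Appendix B: Proof of Theorem 1

Let $g(y)\triangleq\ln(1+y^2)$. This function is 1-Lipschitz, strictly convex on $(0,1)$, and strictly concave on $(1,\infty)$.

The function $yg'(y)-g(y)$ vanishes at zero, has derivative $yg''(y)$, and tends to $-\infty$. It therefore has a unique positive zero $\theta$, and $\theta>1$. This point is the unique maximizer of $g(y)/y$. Consequently,

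$$h(r)\triangleq rg(\theta)-g(\theta r)$$

is nonnegative on $[0,\infty)$ and vanishes only at $0$ and $1$. We also have $h'(0)>0$, $h''(1)>0$, and $h(r)\to\infty$ as $r\to\infty$. So there is an absolute rational constant $c_0>0$ with

$$h(r)\ge c_0\min\{1,\,r,\,|r-1|\}^2\qquad(r\ge0).\tag{8}$$

We reduce from the NP-complete problem SUBSET SUM [11]. Its input consists of positive integers $s_1,\dots,s_n$ and $W$, and it asks whether some subset sums to $W$. Let $S\triangleq\sum_js_j$ and $\eta\triangleq\min\{c_0,1\}/(10S^2)$. By bisection, compute a rational $\tilde\theta$ within $\eta/W$ of $\theta$.

Take $X_1=\{x_1,\dots,x_n\}$ and $X_2=\{x'_1,\dots,x'_n\}$, with

$$\ell_{x_j}=j,\quad\ell_{x'_j}=-j,\quad a_{x_j}=s_j,\quad a_{x'_j}=1,\quad b_{x_j}=b_{x'_j}=\frac{s_j}{\tilde\theta W}.$$

Any further class is a singleton with label zero and unit weights.

By the AM-GM inequality, replacing $w_{x_j}$ and $w_{x'_j}$ by their average does not decrease $\Phi$. Writing this average as $r_js_j/W$ gives

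$$\Phi^*=\max\Big\{\sum_js_jg(\tilde\theta r_j):\ r_j\ge0,\ \sum_js_jr_j=W\Big\}.$$

On this feasible set, the objective is within $\eta$ of $Wg(\theta)-\sum_js_jh(r_j)$.

If some subset sums to $W$, its indicator vector gives $\Phi^*\ge Wg(\theta)-\eta$.

Otherwise, take any feasible $r$ and round each $r_j$ to a nearest point $r_j'\in\{0,1\}$. Then $\sum_js_j|r_j-r'_j|\ge1$, so $|r_j-r'_j|\ge1/S$ for some $j$. By (8), $\Phi^*\le Wg(\theta)-9\eta$.

Now apply Lemma 1. The numbers $D(q\|p)$ and $g(\theta)$ can be computed to polynomially many bits in polynomial time. An estimate of $D^*$ within $\kappa\eta$ therefore gives $\Phi^*$ within $3\eta$, which separates the two cases.

An attack within $\kappa\eta/2$ of optimal also gives such an estimate, since $D_0(v,u)$ is a sum of $K^{NL}$ explicit terms and $NL$ is fixed. ∎

## Appendix C: Proof of Theorem 2

A *labelled $r$-biclique* in a simple graph is a pair of $r$-tuples of vertices such that every entry of the first is adjacent to every entry of the second. Repetitions within a tuple are allowed.

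We use the following result. It combines Dinur's theorem [8], as stated in [9, Theorem 6], with [9, Section 3, equation (1) and Lemma 9].

**Fact.** *There are constants $\lambda,\delta>0$ with the following property. A 3SAT formula with $m$ clauses can be transformed in polynomial time into a formula with $n=O(m\operatorname{polylog}m)$ variables, preserving satisfiability and unsatisfiability. For any integer $s\in[n^{3/4}/\delta,\,n/2]$, let $k=\binom ns$ and $V=2^sk$. One can then construct, in time polynomial in $V$, a simple graph on $V$ vertices such that:*

- *if the formula is satisfiable, the graph has a $k$-clique;*
- *otherwise, for every $r\ge1$, it has at most $2^{4n}(2^{-\lambda s^2/n}k)^{2r}$ labelled $r$-bicliques.*

Number the vertices $1,\dots,V$, and let $F$ be the set of ordered adjacent pairs, which we call arcs. Let $X_1$ and $X_2$ be copies of the vertex set, where vertex $i$ has label $i$ in $X_1$ and label $iV$ in $X_2$. Let $X_3=F$, where the arc $(i,j)$ has label $-i-jV$. Any further class is a singleton with label zero. All weights are one, except that $b_x=k^{-4}$ on $X_3$.

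The zero-sum tuples correspond exactly to the arcs. Hence

$$\Phi^*=\max_{y,y',z}\sum_{(i,j)\in F}\ln(1+k^4y_iy'_jz_{ij}),$$

where $y,y'$ are PMFs on the vertices and $z$ is a PMF on $F$. If there is a $k$-clique, uniform PMFs on its vertices and arcs give

$$\Phi^*\ge k(k-1)\ln2\ge k^2/3.\tag{9}$$

**Claim 3.** *If the graph has at most $(\beta k^2)^r$ labelled $r$-bicliques, where $0<\beta\le1$, then*

$$\Phi^*\le1+7k^2\beta^{1/(4r)}\log_2V .$$

*Proof:* Fix $y,y',z$, and cover the arcs by three groups.

First, the arcs with $y_i\le V^{-4}$ contribute at most $\sum z_{ij}\le1$, because $k\le V$.

Second, at most $\beta^{1/2}k^2$ arcs have $y_iy'_j>\beta^{-1/2}k^{-2}$. Each contributes at most $\ln(1+V^4)\le5\ln V$.

To handle the remaining arcs, define, for $1\le c\le\lceil4\log_2V\rceil$,

$$I_c\triangleq\{i:2^{-c}<y_i\le2^{1-c}\},\qquad I'_c\triangleq\{j:y'_j\le2^c\beta^{-1/2}k^{-2}\}.$$

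Every remaining arc lies in some $I_c\times I'_c$. Every pair in $I_c\times I'_c$ has $y_iy'_j\le2\beta^{-1/2}k^{-2}$.

Let $f$ be the indicator of $F\cap(I_c\times I'_c)$, and let $\rho_c\triangleq\sum_{i,j}y_iy'_jf(i,j)$. Draw $i_1,\dots,i_r$ from $y$ and $j_1,\dots,j_r$ from $y'$, all independently. Two applications of Jensen's inequality, as in the standard counting of bicliques, give the first inequality in

$$\rho_c^{r^2}\le\mathbb E\prod_{a,b=1}^rf(i_a,j_b)\le(\beta k^2)^r\big(2\beta^{-1/2}k^{-2}\big)^r .$$

The second inequality multiplies the number of bicliques by an upper bound on the probability of each. Thus $\rho_c\le2\beta^{1/(2r)}$.

By $\ln(1+x)\le\sqrt x$ and the Cauchy-Schwarz inequality, the remaining arcs contribute at most

$$k^2\Big(\sum_c\rho_c\Big)^{1/2}\le k^2\beta^{1/(4r)}\sqrt{10\log_2V}.$$

Adding the three bounds proves the claim. ∎

We may assume that $n$ exceeds any given constant, since smaller cases can be solved directly. Choose

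$$s=\lceil n^{1-\xi/5}\rceil,\qquad\beta=2^{-\lambda s^2/n},\qquad r=\lceil4n^2/(\lambda s^2)\rceil .$$

Then $s$ lies in the permitted range, and $2^{4n}\beta^r\le1$. So Claim 3 applies when the formula is unsatisfiable. We also have

$$\beta^{1/(4r)}=2^{-\Omega(n^{1-4\xi/5})},\qquad k\ge2^s,\qquad\log_2V=O(n^{1-\xi/5}\log n).$$

Apply Lemma 1 with $\eta=1$. The resulting instance has $K=O(V^2)$, so $\log_2K\le n$. By (9) and Claim 3,

$$\Delta/\kappa\ge k^2/3-1\quad\text{or}\quad\Delta/\kappa\le2+7k^2\beta^{1/(4r)}\log_2V,$$

according to whether the formula is satisfiable or not. The ratio of these two bounds is $2^{\Omega(n^{1-4\xi/5})}$, which exceeds $2^{(\log_2K)^{1-\xi}}$ for large $n$.

Hence the formula is satisfiable exactly when $\hat\Delta\ge\kappa(k^2/3-1)$. The total running time is polynomial in $m$ and $V$, and is therefore $O(2^{m^{1-\xi/10}})$. ∎

## Appendix D: Proof of Theorem 3

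Let $n\triangleq NL$, so that $n,K\le1/\tau$. Let $M=2^m$ be the least power of two that is at least $\tau^{-C}$, where $C$ is a sufficiently large absolute constant. A *grid attack* is a pair of PMFs whose entries are positive multiples of $1/M$.

### 1) Restriction to the grid

Let $(v,u)$ be optimal. Set $v'_k=(\lfloor(M-K)v_k\rfloor+1)/M$, and add any missing mass to one entry. Define $u'$ in the same way.

With $\gamma\triangleq1-(1-K/M)^n\le nK/M$, the resulting distributions satisfy $P'\ge(1-\gamma)P$ and $Q'\ge(1-\gamma)Q$ entrywise. Also $P'\ge M^{-n}$. Writing $Q'=(1-\gamma)Q+\gamma Q''$ and using convexity gives

$$D(Q'\|P')\le D(Q\|P)-\ln(1-\gamma)+\gamma n\ln M\le D^*+\varepsilon/4 .$$

### 2) A short signature for each attack

Take as *nodes* the points $0$, $1$, and $2^{-j}$, $1-2^{-j}$ for $1\le j\le m$. Give a node $\mu_0$ the radius $\rho=1/M$ if $\mu_0\in\{0,1\}$, and the radius $\rho=\min\{\mu_0,1-\mu_0\}$ otherwise. Every $\mu\in[0,1]$ can be written as $\mu_0+\chi\rho$ for some node, with $|\chi|\le1/2$.

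For $y,y'\in[1/M,1]$, put $c\triangleq(1-\mu_0)y+\mu_0y'$ and $\zeta\triangleq\rho(y'-y)/c$. Then $|\zeta|\le1$, so the Taylor series of the logarithm gives

$$\bigg|\ln\big((1-\mu)y+\mu y'\big)-\ln c+\sum_{i=1}^m\frac{(-\chi)^i}i\zeta^i\bigg|\le\frac1M.\tag{10}$$

Define the *features* of a grid attack to be the sums

$$\sum_kq_k\ln c_k,\qquad\sum_ku_k\ln c_k,\qquad\sum_kq_k\zeta_k^i,\qquad\sum_ku_k\zeta_k^i\qquad(1\le i\le m).$$

They are formed for every node, once with $(y,y')=(q_k,u_k)$ and once with $(y,y')=(p_k,v_k)$. There are $O(m^2)$ features.

By (10), $J_{v,u}(\lambda,\mu)$ is within $2/M$ of a linear combination of the features. The coefficients depend only on $(\lambda,\mu)$, and their absolute values sum to at most four.

Round each summand of each feature to a multiple of $1/M$, by a fixed rule with error at most $1/M$. Call the vector of rounded sums the *signature*. Two attacks with the same signature have functions $J$ that differ by at most $(8K+4)/M$. By Lemma 2, their KLDs differ by at most $n(8K+4)/M\le\varepsilon/4$.

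### 3) Enumeration

Process the symbols $k$ in order. The state of a partial assignment consists of the masses assigned so far to $v$ and $u$, together with its partial signature. At each step, try all $M^2$ values of $(v_k,u_k)$, discard states with a mass above one, and keep one partial assignment for each state reached.

Each coordinate of the state takes $O(M\log M)$ values. There are therefore $M^{O(m^2)}=2^{O(m^3)}$ states.

Signatures are additive over symbols. So the final states in which both masses equal one supply an attack for every attainable signature. By the first two steps, one of these attacks has KLD at most $D^*+\varepsilon/2$.

### 4) Evaluation

We estimate the KLD of each listed attack from the identity

$$D_0=\mathbb E_Q\ln\frac{q^{\otimes n}}{p^{\otimes n}}+\mathbb E_Q\ln\frac Q{q^{\otimes n}}-\mathbb E_Q\ln\frac P{p^{\otimes n}}.$$

The first term depends only on the marginals of single symbols and is computed directly.

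For the third term, let $Y_j$ and $Y'_j$ be the sums of $\ln(v_k/p_k)$ over the rewritable and the fresh symbols of device $j$, respectively. With $f(y)\triangleq\ln(1-\alpha+\alpha e^y)$, equation (1) gives

$$\ln\frac P{p^{\otimes n}}=\ln\Big(P_se^{\sum_jf(Y_j+Y'_j)}+(1-P_s)e^{\sum_jf(Y'_j)}\Big).$$

The function $f$ is 1-Lipschitz. The right-hand side is 1-Lipschitz in its two exponents with respect to the maximum norm. So rounding the values $\ln(v_k/p_k)$ and the values of $f$ to multiples of $1/M$ causes an error of at most $2n/M$.

The law of the two rounded exponents under $Q$ can be computed exactly. Condition on the DSA outcome, convolve over blocks for each device state, average over the two states, and convolve over devices. Then average over the DSA outcome. All arrays have size polynomial in $n$ and $M$, and the bit lengths are polynomial in these numbers and the input length. The second term is handled in the same way.

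This gives every listed KLD within $\varepsilon/8$. Output the attack with the smallest estimate $\hat D$, together with $G\triangleq\hat D-5\varepsilon/8$. Then $G\le D^*$, and the output attack has KLD at most $\hat D+\varepsilon/8\le G+\varepsilon$. Since $m=O(\log(1/\tau))$, the running time is as stated. ∎
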